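# The Price of Erasure Stability for Learning Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Raginsky, Rakhlin, Tsao, Wu, and Xu measure the stability of a learning algorithm by its erasure information: the sum, over training examples, of what the output reveals about one example when the others are known. This quantity dominates the mutual information between input and output. We determine the cost of going in the opposite direction. Suppose that the loss lies in $[0,1]$ and that an algorithm on $m$ examples has input-output information at most $I_0$ under every distribution. We seek an algorithm on $n\ge 2m$ examples whose expected risk is never larger by more than $\eta$. In the worst case over problems and algorithms, the least achievable erasure information is of order $\min\{mI_0,\ I_0^2/(\eta\log(n/m))\}$, provided that $m\ge16$, $\eta\le1/4$, and $I_0$ exceeds a constant multiple of $\log n$. The upper bound comes from a stronger result: after subsampling and a rejection step, erasure information is controlled by the product of the mutual information and the conditional mutual information of Steinke and Zakynthinou.**

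## I. INTRODUCTION

A learning algorithm generalizes when no single training example has much influence on its output [1]. Raginsky et al. [2] expressed this principle through the conditional mutual information between the output and one example, given the remaining examples. The sum of these terms is an erasure information in the sense of Verdú and Weissman [3]. Building on Russo and Zou [4], Xu and Raginsky [5] and Bassily et al. [6] then obtained generalization bounds from a smaller quantity, the mutual information between the output and the whole sample. Steinke and Zakynthinou [7] introduced a smaller one still, known as conditional mutual information (CMI); see also [8].

The known comparisons among these measures run from the stronger requirement to the weaker ones [5], [7]–[9]. They leave open whether erasure stability is harder to *achieve*, since an algorithm with large erasure information might have an equally accurate replacement with little. Questions of this kind have been studied for privacy, replicability, and Bayesian notions of stability [10], [11]. For erasure information, we know of no general converse beyond the trivial one, which loses a factor of the sample size.

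In this paper, we find the worst-case price of this replacement up to universal constants, for bounded losses and information budgets that are at least logarithmic in the sample size. For a fixed risk tolerance and a fixed multiple of the original sample, the price is the square of the mutual information, until it meets the trivial bound. A threshold therefore appears at $\sqrt m$ nats. Below it, an algorithm on $m$ examples can be made erasure-stable with $O(m)$ examples. Above it, as many as order $m^2/\log m$ can be needed. The two factors in the square have different meanings: CMI limits the *number* of examples that are indispensable to the output, and mutual information limits the *cost* of each.

Our conversion uses the supersample of [7], [8]. Leave-one-out comparison measures were used by Feldman and Steinke [9], and by Blanc [12] to analyze subsampled queries with small ranges. Our lower bound uses additive secret sharing [13], together with the practice, familiar from private histograms [14], of releasing a value only if it occurs repeatedly.

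*Information-theoretic background.* All spaces are standard Borel and all logarithms are natural. We write $D$ for relative entropy and $d_{\rm TV}$ for total variation distance. For $x,y\ge0$, with the usual conventions at zero, let
$$\varphi(x,y)\triangleq x\log(x/y)-x+y .$$
Then $0\le\varphi(x,y)\le(x-y)^2/y$, and $\varphi(\cdot,y)$ is increasing on $[y,\infty)$. For a nonnegative random variable $X$, let $\operatorname{Ent}X\triangleq\mathbb E\varphi(X,\mathbb EX)=\min_y\mathbb E\varphi(X,y)$.

We use two standard variational bounds. First, suppose that $W$ has density $p$ given $(X,Y)$, and that $q$ is a nonnegative integrable function determined by $Y$. Then
$$I(W;X|Y)\le\mathbb E\int\varphi(p,q).\tag{1}$$
Here $q$ need not integrate to one, because normalizing it can only decrease the right-hand side. Second, the Donsker–Varadhan formula gives, for any event $F$ and any $\lambda\ge0$,
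$$D(P\|Q)\ge\lambda P(F)-e^\lambda Q(F).\tag{2}$$

## II. LEARNING ALGORITHMS AND MEASURES OF STABILITY

A learning problem consists of an instance space $\mathsf Z$, a hypothesis space $\mathsf W$, and a loss $\ell:\mathsf W\times\mathsf Z\to[0,1]$. An algorithm on $m$ examples is a Markov kernel $s\mapsto A_s$ from $\mathsf Z^m$ to $\mathsf W$. Let $S=(Z_1,\dots,Z_m)\sim\mu^{\otimes m}$ and $W\sim A_S$. The expected risk is $\operatorname{risk}(A,\mu)\triangleq\mathbb E\,\ell(W,Z)$, where $Z\sim\mu$ is a fresh example. We write $S^{-i}$ for the sample with $Z_i$ deleted, and $S^{(i)}$ for the sample with $Z_i$ replaced by an independent copy.

The *input-output information* and the *erasure information* of $A$ are
$$\mathsf I(A,\mu)\triangleq I(W;S),\qquad \mathsf E(A,\mu)\triangleq\sum_{i=1}^m I(W;Z_i|S^{-i}).$$
The total variation analogue of the latter is
$$\mathsf T(A,\mu)\triangleq\sum_{i=1}^m\mathbb E\,d_{\rm TV}(A_S,P_{W|S^{-i}}).$$
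In the terminology of [2], $A$ is *$\varepsilon$-stable in mutual information* if $\mathsf E(A,\mu)\le\varepsilon m$ for every $\mu$. It is *$\varepsilon$-stable in total variation* if $\mathsf T(A,\mu)\le\varepsilon m$ for every $\mu$.

To define CMI, fix an integer $R\ge2$ and arrange $Rm$ independent examples in an array $\tilde S$ with $m$ rows and $R$ columns. An independent uniform vector $U\in[R]^m$ selects a sample $\tilde S_U$ containing one example from each row. For $W\sim A_{\tilde S_U}$, put
$$\mathsf C_R(A,\mu)\triangleq I(W;U|\tilde S).$$
The following relations are known (cf. [5], [7], [8]).

**Lemma 1.** *For every pair $(A,\mu)$, we have $\mathsf C_R\le\mathsf I\le\mathsf E\le m\,\mathsf I$ and $\mathsf C_2\le2\,\mathsf T$.*

*Proof.* The first three inequalities follow from the chain rule, the identity $I(W;\tilde S,U)=\mathsf I$, and the independence of the examples. Independence of the selectors similarly gives $\mathsf C_2\le\sum_j I(W;U_j|U^{-j},\tilde S)$. The $j$th term is an expected Jensen–Shannon divergence, so it is at most $\mathbb E\,d_{\rm TV}(A_S,A_{S^{(j)}})$. Apply the triangle inequality through $P_{W|S^{-j}}$. ∎

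We now allow the algorithm to be replaced.

**Definition 1.** *An algorithm $B$ is an $\eta$-substitute for $A$ if $\operatorname{risk}(B,\mu)\le\operatorname{risk}(A,\mu)+\eta$ for every $\mu$. The price of erasure stability is*
$$\mathsf E^*(m,n,I_0,\eta)\triangleq\sup_{A}\ \inf_B\ \sup_\mu\ \mathsf E(B,\mu).$$
*The outer supremum is over all learning problems and all algorithms $A$ on $m$ examples with $\sup_\mu\mathsf I(A,\mu)\le I_0$. The infimum is over $\eta$-substitutes for $A$ on $n$ examples.*

**Theorem 1.** *There are universal constants $c,C,C_0>0$ with the following property. If $m\ge16$, $n\ge2m$, $0<\eta\le1/4$, and $I_0\ge C_0\log n$, then*
$$c\left(mI_0\wedge\frac{I_0^2}{\eta\log(n/m)}\right)\le\mathsf E^*(m,n,I_0,\eta)\le C\left(mI_0\wedge\frac{I_0^2}{\eta\log(n/m)}\right).\tag{3}$$

The proof is given at the end of Section IV. In terms of sample size, the theorem reads as follows.

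**Corollary 1.** *Fix $\varepsilon>0$, $\eta\in(0,1/4]$, and $a\in(0,1]$. Let $n^*(m)$ be the least $n\ge2m$ with $\mathsf E^*(m,n,m^a,\eta)\le\varepsilon n$. As $m\to\infty$,*
$$n^*(m)=\begin{cases}\Theta(m),&a\le1/2,\\[2pt] \Theta(m^{2a}/\log m),&a>1/2.\end{cases}$$

*Proof.* For large $m$ and $2m\le n\le m^2$, Theorem 1 gives $\mathsf E^*=\Theta(m^{2a}/\log(n/m))$. It remains to compare $n\log(n/m)$ with $m^{2a}$. ∎

*Remark 1.* Some tolerance in the risk is essential. Letting $\eta\to0$ in (3) shows that a conversion which preserves the output distribution exactly, such as plain subsampling, cannot in general improve the order of the trivial bound $mI_0$.

## III. FROM MUTUAL INFORMATION TO ERASURE STABILITY

The upper bound in Theorem 1 follows from a more informative statement, which does not involve the loss.

**Theorem 2.** *Let $R\ge2$ be an integer, $n=Rm$, and $\eta\in(0,1)$. Let $A$ be an algorithm on $m$ examples with $\sup_\mu\mathsf C_R(A,\mu)\le K$. There is an algorithm $B$ on $n$ examples such that, for every $\mu$, the output distributions of $A$ and $B$ are within $\eta$ in total variation, and*
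$$\mathsf E(B,\mu)\le C\,\frac{(K+1)\,\big(\mathsf I(A,\mu)+\log n\big)}{\eta\log R},\tag{4}$$
*where $C$ is a universal constant.*

The algorithm discards outputs that say too much about which subsample produced them. Put $\kappa=2(K+1)/\eta$ and $\theta=1-\eta/2$. Given an array $s$, let $\bar A_s=R^{-m}\sum_uA_{s_u}$. Then $B$ does the following:

1. It draws $U$ uniformly from $[R]^m$, and then $W\sim A_{s_U}$.
2. It computes $\iota=\log\frac{dA_{s_U}}{d\bar A_s}(W)$.
3. It returns $W$ with probability $\theta\,(1\wedge e^{\kappa-\iota})$, and a fixed hypothesis otherwise.

None of these steps requires knowledge of $\mu$. We make no claim about computational efficiency.

The analysis rests on the effect of forbidding one entry of the array.

**Lemma 2.** *Let $X=X(U)\ge0$ have mean $x>0$. For an entry $i=(j,r)\in[m]\times[R]$, let $\rho_i=\mathbb E[X|U_j\ne r]/x$. Then $0\le\rho_i\le2$, and*
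$$x\sum_i(\rho_i-1)^2\le8\operatorname{Ent}X,\qquad x\cdot\#\{i:\rho_i<\tfrac12\}\le\frac{14\operatorname{Ent}X}{\log R}.$$

*Proof.* Let $\nu$ have density $X/x$ with respect to the uniform law. Let $D_j$ be the relative entropy of its $j$th marginal $\nu_j$ from the uniform law on $[R]$. Since the reference law is a product, $\sum_jD_j\le\operatorname{Ent}X/x$. We also have
$$\rho_i=\frac{1-\nu_j(r)}{1-1/R},$$
so $\rho_i\le2$ and $|\rho_i-1|\le2|\nu_j(r)-1/R|$. Pinsker's inequality gives $\sum_r(\nu_j(r)-1/R)^2\le2D_j$, which proves the first bound.

If $\rho_i<1/2$, then $\nu_j(r)>(R+1)/(2R)$, which can happen for at most one entry in each row. In such a row, Pinsker's inequality gives $D_j\ge1/8$, and data processing gives $D_j\ge\frac12\log R-\log2$. Hence $\log R\le(2+16\log2)D_j\le14D_j$. Summing over these rows proves the second bound. ∎

*Proof of Theorem 2.* Fix $\mu$, and let $P$ be the output distribution of $A$. The hypothesis drawn in the first step has law $P$. Since $\mathbb E\iota=\mathsf C_R\le K$ and $\mathbb Ee^{-\iota}\le1$, we have $\mathbb E\iota_+\le K+1$. The rejection probability is therefore at most
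$$\eta/2+\mathbb P[\iota>\kappa]\le\eta .$$
This proves the first claim.

For (4), we may assume $\mathsf I(A,\mu)<\infty$. By data processing, we may also let $B$ return a new symbol $\bot$ upon rejection.

*Comparison measures.* Almost surely, every $A_{\tilde S_u}$ has a density $f_u$ with respect to $P$. Suppressing the dependence on $(\tilde S,w)$, define
$$f=\mathbb E_Uf_U,\qquad g_u=f_u\wedge e^\kappa f,\qquad g=\mathbb E_Ug_U .$$
Given $\tilde S$, the output of $B$ has density $\theta g$ on $\mathsf W$ and mass $\pi=1-\theta\int g\,dP$ at $\bot$. For $i=(j,r)$, put
$$f^{-i}=\mathbb E_U[f_U\,|\,U_j\ne r],\qquad g^{-i}=\mathbb E_U[f_U\wedge e^\kappa f^{-i}\,|\,U_j\ne r],$$
and $\pi^{-i}=1-\theta\int g^{-i}dP\ge\eta/2$. These quantities do not depend on the $i$th example. Apply (1) with density $\theta(g^{-i}+1/n)$ on $\mathsf W$ and mass $\pi^{-i}$ at $\bot$. This gives
$$\mathsf E(B,\mu)\le\mathbb E\int\sum_i\varphi\Big(g,\,g^{-i}+\frac1n\Big)dP+\frac2\eta\,\mathbb E\sum_i(\pi-\pi^{-i})^2 .\tag{5}$$

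*Pointwise estimates.* Fix $(\tilde S,w)$. Let $H=\operatorname{Ent}f_U$ and $H'=\operatorname{Ent}g_U$, where the entropies are over $U$. If $g=0$, all the densities above vanish, so assume $g>0$. Whenever $g_u\ne f_u$, we have $f\le g_u\le f_u$. Also $\varphi(g_u,f)\le(\kappa-1)g_u+f$ and $g\le f$. Consequently,
$$H'\le\mathbb E_U\varphi(g_U,f)\le H\wedge\kappa f.\tag{6}$$
Introduce the ratios
$$a_i=\frac{\mathbb E_U[g_U|U_j\ne r]}{g},\qquad b_i=\frac{f^{-i}}f,\qquad x_i=\frac{g^{-i}}g .$$
Lemma 2 applies to $(a_i)$ and to $(b_i)$. The truncation levels in $g^{-i}$ and $g$ differ by the factor $b_i$, so
$$a_i(1\wedge b_i)\le x_i\le a_i(1\vee b_i).\tag{7}$$
It follows that $|x_i-1|\le|a_i-1|+2|b_i-1|$, and hence
$$g\sum_i(x_i-1)^2\le16H'+64H\le80H.\tag{8}$$

We split the entries into three classes. For the first two, we use $\varphi(g,g^{-i}+1/n)\le\varphi(g,g^{-i})+1/n$.

(i) Suppose $a_i\ge1/2$ and $b_i\ge1/2$. Then $x_i\ge1/4$, so $\varphi(g,g^{-i})\le4g(x_i-1)^2$. By (8), these terms sum to at most $320H$.

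(ii) Suppose $a_i\ge1/2$ and $b_i<1/2$. By Lemma 2, there are at most $32H/f$ such entries. Since $f^{-i}\ge a_ig$, we have $b_i\ge g/(2f)$, and (7) gives $g/(4f)\le x_i\le2$. Thus
$$\varphi(g,g^{-i})=g(x_i-1-\log x_i)\le g\big(1+\log(4f/g)\big)\le4f .$$
These terms sum to at most $128H$.

(iii) Suppose $a_i<1/2$. These are the examples that are indispensable to $w$. By Lemma 2 and (6), there are at most $14\kappa f/(g\log R)$ of them. For each one, (7) gives $g^{-i}\le g$, so
$$\varphi(g,g^{-i}+1/n)\le g\log_+(nf)+1/n .$$

Adding the three classes, we obtain
$$\sum_i\varphi\Big(g,\,g^{-i}+\frac1n\Big)\le448H+\frac{14\kappa}{\log R}\,f\log_+(nf)+1,\tag{9}$$
which also holds when $g=0$.

*Integration.* We have $\mathbb E\int H\,dP=\mathsf C_R(A,\mu)\le K$. Convexity gives $\mathbb E\int f\log f\,dP\le\mathsf I(A,\mu)$, and therefore
$$\mathbb E\int f\log_+(nf)\,dP\le\mathsf I(A,\mu)+\log n+1 .$$
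Since $\int g\,dP\le1$, the Cauchy–Schwarz inequality and (8) give
$$\sum_i(\pi-\pi^{-i})^2\le\int_{g>0} g\sum_i(x_i-1)^2\,dP\le80\int H\,dP .$$
Substituting these bounds and (9) into (5),
$$\mathsf E(B,\mu)\le448K+\frac{160K}\eta+1+\frac{14\kappa}{\log R}\big(\mathsf I(A,\mu)+\log n+1\big).$$
As $\log n\ge\log R\ge\log2$, this proves (4). ∎

### A. Examples

*1) Algorithms that are stable in total variation:* Lemma 1 of [2] turns $\varepsilon$-stability in total variation into stability in mutual information of order $\varepsilon\log(\operatorname{card}(\mathsf W)/\varepsilon)$, for finite $\mathsf W$. If we may double the sample and perturb the output distribution, the input-output information can take the place of $\log\operatorname{card}(\mathsf W)$. Indeed, Lemma 1 above lets us apply Theorem 2 with $R=2$ and $K=2\varepsilon m$.

**Corollary 2.** *Let $A$ use $m$ examples, be $\varepsilon$-stable in total variation, and satisfy $\sup_\mu\mathsf I(A,\mu)\le I_0$. For each $\eta\in(0,1)$, there is an algorithm on $2m$ examples whose output distribution is within $\eta$ of that of $A$ for every $\mu$, and whose stability in mutual information is*
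$$O\big(\eta^{-1}(\varepsilon+1/m)(I_0+\log2m)\big).$$

*2) Empirical risk minimization:* Consider binary classification over a finite class $\mathsf W$ of VC dimension $d\ge1$. Let $A$ be empirical risk minimization (ERM), with ties broken by a fixed order. Given $2m$ examples, Sauer's lemma leaves at most $(2m+1)^d$ possible outputs, so $\mathsf C_2\le d\log(2m+1)$. By Theorem 2, the output distribution of ERM can be reproduced within $\eta$, from $2m$ examples, with stability in mutual information
$$O\left(\frac{d\log(2m)\,\log(2m\operatorname{card}(\mathsf W))}{\eta m}\right).$$
ERM itself may be stable only at the rate $m^{-1/2}$ (cf. [15]). Take two constant classifiers, fair labels, and odd $m$. The other $m-1$ labels are tied with probability of order $m^{-1/2}$, and the output then reveals the remaining label.

## IV. NECESSITY OF THE PRODUCT

We now construct problems on which every accurate algorithm pays for $t$ indispensable examples, at a cost of order $\log q$ each. On the same problems, a total of $O(\log q)$ nats of input-output information suffices for learning.

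**Theorem 3.** *Let $t\ge1$ be an integer, $n\ge m\ge16t$, and $\eta\in(0,1/2]$. Let $q$ be a power of two with*
$$q\ge(16/\eta)^2\,(44n/m)^{2t}.\tag{10}$$
*There are finite spaces $\mathsf Z,\mathsf W$, a $\{0,1\}$-valued loss, a family $\mathcal M$ of distributions, and a deterministic algorithm $A$ on $m$ examples with the following properties.*

1. *For every distribution $\mu$ on $\mathsf Z$, we have $\mathsf I(A,\mu)\le2\log(q+2)$ and $\mathsf T(A,\mu)\le4t$. In particular, $\mathsf C_2(A,\mu)\le8t$.*
2. *For every $\mu\in\mathcal M$, we have $\operatorname{risk}(A,\mu)\le1/8$.*
3. *If an algorithm $B$ on $n$ examples has $\operatorname{risk}(B,\mu)\le1-\eta$ for every $\mu\in\mathcal M$, then*
$$\max_{\mu\in\mathcal M}\mathsf E(B,\mu)\ge\frac{\eta t}{8}\log q .$$

Since $q$ can be increased independently of $t$, the products in (4), with $R=2$, and in Corollary 2 have the correct order for fixed $\eta\le1/4$ and large $q$.

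In the construction, the good hypotheses are secret names for the lines of an affine plane. Any $t$ informative examples with distinct labels unlock the names of the lines through one random point. Two points always share a line, so a learner can wait until it has obtained the same name twice. This check keeps its output entropy small under every distribution.

*Proof.* Let $G$ be a finite abelian group and $M$ an integer. Both $|G|$ and $M$ will be taken sufficiently large in terms of the other parameters. The affine plane $\mathbb F_q^2$ has $q+1$ directions and $N=q^2+q$ lines.

*The problem.* Put $\mathsf W=G$. An example is a pair $z=(x,Y)$ with $Y\subseteq G$, and the loss is $\ell(w,z)=\mathbf 1\{w\notin Y\}$. The component $x$ is either blank, or consists of a label $k\in[M]$ and one *share* in $G^{q+1}$ for each $t$-element set $\tau\subseteq[M]$ containing $k$.

The algorithm $A$ takes the first $2t$ nonblank examples. If they exist and have distinct labels, it splits them into the first $t$ and the last $t$. In each group, it adds the $t$ shares indexed by that group's label set, obtaining $V,V'\in G^{q+1}$. It returns $V_d$ for the first coordinate $d$ with $V_d=V'_d$. In every other case, it returns $0$.

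*Information used by $A$.* Let $\mu$ be arbitrary. We may assume that nonblank examples have positive probability. Extend the sample to an infinite i.i.d. sequence, and define $V,V'$ from its first two groups of $t$ nonblank examples, assigning the zero vector to a group with a repeated label. Then $V$ and $V'$ are i.i.d. For $w\ne0$,
$$\mathbb P[W=w]\le\sum_d\mathbb P[V_d=w]^2\le\Big(\sum_d\mathbb P[V_d=w]\Big)^2 .$$
Thus $\sum_w\sqrt{\mathbb P[W=w]}\le q+2$. By Jensen's inequality, the entropy of $W$ is at most $2\log(q+2)$, and so is $\mathsf I(A,\mu)$.

Call a position *used* if it holds one of the first $2t$ nonblank examples. The outputs on $S$ and $S^{(i)}$ agree unless $i$ is used in at least one of the two samples. At most $2t$ positions are used in any sample. By convexity,
$$\mathsf T(A,\mu)\le\sum_i\mathbb E\,d_{\rm TV}(A_S,A_{S^{(i)}})\le4t .$$
Together with Lemma 1, this proves part 1.

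*The distributions.* Draw a parameter $\omega$ as follows. Give each line $\Lambda$ an independent uniform name $y_\Lambda\in G$, and let $\Pi$ be the set of names. For each $t$-element set $\tau\subseteq[M]$, draw an independent uniform point $h(\tau)\in\mathbb F_q^2$. Let $V(\tau)\in G^{q+1}$ list the names of the lines through $h(\tau)$, indexed by direction. Independently for each $\tau$, draw shares $(\sigma_{\tau,k})_{k\in\tau}$ uniformly subject to
$$\sum_{k\in\tau}\sigma_{\tau,k}=V(\tau).$$
Any proper subcollection of these $t$ shares is uniform, whatever the names and points may be. We refer to this property as *secrecy*.

Put $p=16t/m$ and $\gamma=\eta/4$. Under $\mu_\omega$, the components $x$ and $Y$ are independent. With probability $1-p$, $x$ is blank. Otherwise it holds a uniform label $k$ and the shares $(\sigma_{\tau,k})_{\tau\ni k}$. The set $Y$ contains $\Pi$, and contains every other element of $G$ independently with probability $\gamma$. Hypotheses in $\Pi$ thus have risk $0$, and all others have risk $1-\gamma$. Let $\mathcal M$ be the finite family of all $\mu_\omega$.

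*Accuracy of $A$.* By Chebyshev's inequality, fewer than $2t$ examples are nonblank with probability at most $16t/(14t)^2<0.09$. A label repeats with probability at most $m^2/M$. If neither event occurs, $A$ recovers two vectors $V(\tau)$ and $V(\tau')$. They agree in some coordinate, because $h(\tau)$ and $h(\tau')$ lie on a common line. The output then belongs to $\Pi$. This proves part 2 for large $M$.

*An accurate algorithm must use exposed names.* Let $B$ be as in part 3, with sample $S=(Z_1,\dots,Z_n)$ and output $W$. From now on, probabilities include the draw of $\omega$. The risk assumption gives
$$\mathbb P[W\in\Pi]\ge\eta-\gamma=3\eta/4 .$$
Call a line *exposed* if it contains $h(\tau)$ for some $t$-element set $\tau$ of labels present in $S$.

Consider a second experiment in which the sets $Y$ contain each element of $G$ independently with probability $\gamma$, regardless of $\Pi$. Condition on $h$ and on the labels. By secrecy, the sample in this experiment is independent of the names of the unexposed lines. So $B$ outputs one of those names with probability at most $N/|G|$.

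Given $\omega$, the actual experiment is the second one conditioned on all $n$ sets containing $\Pi$. That event has probability at least $\gamma^{nN}$. Hence, in the actual experiment, $W$ names an unexposed line with probability at most $\gamma^{-nN}N/|G|$. For large $|G|$, this is at most $\eta/4$.

Let $F_i$ be the event that $Z_i$ is nonblank and that the output is a coordinate of $V(\tau)$, for some $t$-element set $\tau$ of labels in $S$ that contains the label of $Z_i$. If the output names an exposed line, at least $t$ of these events occur. Therefore
$$\sum_i\mathbb P[F_i]\ge\eta t/2 .\tag{11}$$

*Exposed names are unlikely after resampling.* Let $\mathbb Q_i$ be the law of $(\omega,S,W')$, where $W'\sim B_{S^{(i)}}$. Condition on the names, and on the blank pattern and labels of the $n+1$ examples involved. Except with probability
$$\delta\le(n+1)^2/M+N^2/|G|,$$
the names are distinct and the labels are distinct.

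In that case, let $\tau$ contain the label of $Z_i$. This label is absent from $S^{(i)}$. By secrecy, $h(\tau)$ is uniform and independent of $S^{(i)}$, and hence of $W'$. The output $W'$ names at most one line, and $h(\tau)$ lies on that line with probability $1/q$.

The expected number of $t$-element sets of nonblank positions is $\binom ntp^t\le(44n/m)^t$, and each is counted for $t$ values of $i$. For large $M$ and $|G|$, a union bound gives
$$\sum_i\mathbb Q_i[F_i]\le\frac{t\,(44n/m)^t}q+n\delta\le\frac{2t\,(44n/m)^t}q .\tag{12}$$

*Conclusion.* For fixed $\omega$, the quantity $I(W;Z_i|S^{-i})$ is the relative entropy of the law of $(S,W)$ from that of $(S,W')$. Apply (2) to $F_i$ with $\lambda=\frac12\log q$, sum over $i$, and average over $\omega$. By (11), (12), and (10),
$$\mathbb E_\omega\,\mathsf E(B,\mu_\omega)\ge\frac{\eta t}4\log q-\frac{2t\,(44n/m)^t}{\sqrt q}\ge\frac{\eta t}4\log q-\frac{\eta t}8\ge\frac{\eta t}8\log q .$$
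This proves part 3. ∎

*Proof of Theorem 1.* Take $C_0=1000$.

Running $A$ on the first $m$ examples gives erasure information at most $mI_0$, by Lemma 1. Alternatively, apply Theorem 2 with $R=\lfloor n/m\rfloor$ and $K=I_0$, ignoring any leftover examples. The result is an $\eta$-substitute, since the loss lies in $[0,1]$. As $\log R\ge\frac12\log(n/m)$ and $I_0\ge\log n\ge1$, its erasure information is $O(I_0^2/(\eta\log(n/m)))$. This proves the upper bound.

For the lower bound, let $q$ be the largest power of two with $\log q\le I_0/(16\eta)$, so that $\log q\ge I_0/(32\eta)$. Let
$$t=\left\lfloor\frac m{16}\wedge\frac{I_0}{1000\,\eta\log(n/m)}\right\rfloor\ge1 .$$
Since $n/m\ge2$ and $I_0\ge1000\log32>2048$,
$$2t\log\frac{44n}m\le14t\log\frac nm\le\frac{I_0}{64\eta},\qquad 2\log\frac{16}\eta\le\frac{32}\eta\le\frac{I_0}{64\eta}.$$
Thus (10) holds. Let $A'$ run the algorithm of Theorem 3 with probability $4\eta$, and return $0$ otherwise. By convexity, for every $\mu$,
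$$\mathsf I(A',\mu)\le8\eta\log(q+2)\le16\eta\log q\le I_0 .$$
On $\mathcal M$, the risk of $A'$ is at most $1-\frac72\eta$. Every $\eta$-substitute $B$ for $A'$ therefore has risk at most $1-\eta$ on $\mathcal M$, and Theorem 3 gives
$$\sup_\mu\mathsf E(B,\mu)\ge\frac{\eta t}8\log q\ge\frac{tI_0}{256}.$$
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the lower bound follows. ∎

*Remark 2.* In Theorem 3, the information bounds on $A$ hold for all distributions, while its accuracy is asserted only on $\mathcal M$. This is all that Definition 1 requires. Whether the same gap occurs in distribution-free binary classification remains open.
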